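# How close to two can the activity index be in tests for pure jump processes?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests for a diffusion component in high-frequency data lose their power as the jump activity index $\beta$ approaches 2. We determine how much of this loss is unavoidable. We consider Itô semimartingales with bounded, mean-square $\frac12$-Hölder volatility and jump scales, observed without noise at $n$ equidistant times. The jumps consist of $m$ stable-like components, accurate to relative order $|x|^\gamma$, and a remainder of activity $r$. Under the null hypothesis, the diffusion carries at least a fixed share of the small-scale variance. We show that the smallest gap $2-\beta$ at which pure jump models can be detected uniformly is $n^{-\kappa+o(1)}$, where $\kappa=\min\{\frac1{4m-1},\frac{2-r}{4m},\frac{\gamma}{4m-2}\}$. For $m=1$, $r<2/3$ and $\gamma>2/3$, the critical gap has exact order $(\log n/n)^{1/3}$, and we find the limiting minimax power.

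## 1. Introduction

Pure jump processes are an established alternative to jump diffusions as models of asset prices, and several tests help to choose between the two. Those of Aït-Sahalia and Jacod (2010) and Cont and Mancini (2011) take the presence of a diffusion as the null hypothesis when the jumps have finite variation. Jing, Kong and Liu (2012), hereafter JKL, proposed counting small increments in order to treat every activity index $\beta<2$. Kong, Liu and Jing (2015) gave a test that also allows stochastic volatility.

These theories concern a fixed $\beta$. In Remark 3 of their paper, JKL point out that power should deteriorate near $\beta=2$. Their Table 4 reports power 7.34% at level 5% for $\beta=1.9$ and 23,400 observations. This raises the question: *how close to 2 can the index be before every valid test fails?* It matters for two reasons.

- Low power may be a defect of a statistic or a limit of the data, and only a lower bound can tell which.
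- The null hypothesis contains jumps with their own unknown index. The comparison is therefore not simply between a stable law and a normal law.

To formulate the question, let the price $Y$ have volatility $\sigma_t$, and let the leading part of its jump compensator be $F^0_t(dx)\,dt$, where
$$
F_t^0(dx)=\sum_{l=1}^m s_l\big[a^+_{l,t}I(0<x\le1)+a^-_{l,t}I(-1\le x<0)\big]\frac{dx}{|x|^{3-s_l}}. \tag{1.1}
$$
The $l$th component has index $\beta_l=2-s_l$. JKL's model has the form $m=1$, while $m\ge2$ gives the successive indices of Aït-Sahalia and Jacod (2012). Put $a_{l,t}=a^+_{l,t}+a^-_{l,t}$ and $a_t=\sum_la_{l,t}=\int x^2F^0_t(dx)$. For a fixed $R>0$, we test
$$
H_0:\ \sigma_t^2\ge Ra_t\ \text{ for all }t
\qquad\text{against}\qquad
H_1(\varepsilon):\ \sigma\equiv0,\ \ \max_l\beta_l\le2-\varepsilon. \tag{1.2}
$$
The indices are unrestricted under $H_0$. Some separation of the hypotheses is necessary; see Neumann and Reiß (2009) and Reiß (2013).

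In this paper, we find the polynomial order of the critical gap $\varepsilon$ for every $m$, under Assumptions 1–3 below. When $m=1$ and the departures from (1.1) are mild, we obtain the limiting power of the best level $\theta$ test. It is
$$
\Phi\Big(\frac R4\sqrt{3A}-z_{1-\theta}\Big),\qquad A=\lim_{n\to\infty}\frac{n\varepsilon_n^3}{\log n}.
$$
The least favorable processes for this result lie in JKL's own model. The optimal test relies on moderately large increments. By contrast, the two-scale ratio of small-increment counts, with threshold exponent in $(1/2,3/2)$ and a uniformly valid nonrandom critical value, needs a gap of order at least $1/\log n$.

Section 2 gives a motivating example and defines two tests. Section 3 states the main results. Section 4 compares them with other approaches, and Section 5 discusses their limits. The proofs are in the Appendix.

We observe $Y_{t_i}$ for $0\le i\le n$, where $t_i=i\Delta$ and $\Delta=1/n$, and write $\Delta_i^nY=Y_{t_i}-Y_{t_{i-1}}$. The standard normal variable $\mathcal N$ has density $\phi$, distribution function $\Phi$ and quantiles $z_p$.

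## 2. Test statistics

### 2.1. A motivating example

This subsection is heuristic. Consider two symmetric Lévy processes:
$$
\begin{aligned}
&\text{mixture:}&&\sigma^2=\tfrac12,&&\text{Lévy density }\tfrac\varepsilon2|x|^{-3+2\varepsilon},\\
&\text{pure jump:}&&\sigma^2=0,&&\text{Lévy density }\tfrac\varepsilon2|x|^{-3+\varepsilon}.
\end{aligned}
$$
Both have $\sigma^2+a=1$, and their characteristic exponents agree to first order in $\varepsilon$. The mixture compensates for its Brownian part by lowering its jump index. To first order, the two processes therefore have the same small increments and the same scaling in time.

They differ in the slope of the tails. About $n\varepsilon/\log n$ increments lie beyond the Gaussian range, and the tail exponents differ by $\varepsilon$. The difference should be visible when $\varepsilon^2\cdot n\varepsilon/\log n$ is large. With $m$ components, the characteristic exponents can be matched up to order $\varepsilon^{2m-1}$, and the same count suggests the quantity $n\varepsilon^{4m-1}/\log n$.

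### 2.2. A moment test

Assumption 2 below gives $\sigma_t^2+a_t\ge1/L$ for a constant $L$. Hence, under $H_0$,
$$\sigma_t^2\ge\sigma_*^2:=\frac{R}{(1+R)L}.$$

Let $g_0\ge0$ be an even $C^\infty$ function that equals $x^2$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put
$$g_q(x)=\sum_{j=0}^q(-1)^{q-j}\binom qj4^jg_0(2^{-j}x).$$
For $q\ge1$, this function vanishes on $[-1,1]$. Fix $\delta\in(0,1/4)$, and let $h=n^{-1/2+\delta}$, $J=\lceil1/\delta\rceil$ and $c_j=(-1)^{j+1}\binom Jj/j$. Define
$$
\widehat M_q=h^2\sum_{i=0}^{n-J}\sum_{j=1}^Jc_j\,g_q\Big(\frac{Y_{t_{i+j}}-Y_{t_i}}h\Big).
$$
These statistics estimate the moments of a measure with atoms at the points $2^{s_l}-1$ and, if there is a diffusion, an atom at 0. For $z\in[2^\varepsilon-1,3]^m$, write
$$Q_z(x)=\prod_{l=1}^m(1-x/z_l)^2=\sum_{q=0}^{2m}Q_{z,q}x^q.$$
We reject $H_0$ if
$$
\min_z\sum_{q=0}^{2m}Q_{z,q}\widehat M_q\le\sigma_*^2/2. \tag{2.1}
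$$

### 2.3. An efficient test for one component

Let $m=1$ and $s=s_1$. The tail of a standardized increment has a slope parameter $s$ and a weight $w$. For a pure jump process $w\approx s$, while under $H_0$ the weight is at most about $s/(1+R)$. We estimate both quantities.

Fix $0<\eta<R/(1+R)$ and put
$$K^2=\tfrac23(1+\eta)\log n,\qquad k=\lceil n^{1/3}\rceil,\qquad v_*=\sigma_*^2/(4L^2).$$
Divide the increments into consecutive blocks of length $k$. Project the average of $\cos(\Delta^n_iY/\sqrt\Delta)$ over block $j$ onto $[e^{-L},e^{-v_*/4}]$, and call the result $e^{-\hat v_j/2}$. For $i$ in block $j+1$, set
$$y_i=\frac{\Delta_i^nY}{K\sqrt{\Delta\hat v_j}}.$$

For an even function $g\in C_b^\infty$, let $g_{[v]}(x)=Eg(x+\sqrt v\,\mathcal N/K)$ and $\Gamma_g(v)=g_{[v]}(0)$. Define
$$
I_g(s,v)=\int_0^\infty\Big[g_{[v]}(x)-g_{[v]}(0)-\frac{x^2}2g_{[v]}''(0)I(x\le1)\Big]x^{-3+s}dx.
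$$
Choose an even smooth $G_0$ with values in $[0,1]$, equal to 0 on $[-1,1]$ and to 1 for $|x|\ge1+\eta$. Put
$$
G_1(x)=G_0(x)\frac{1-|x|^{-\eta}}\eta,\qquad G=G_1-\frac{I_{G_1}(0,1)}{I_{G_0}(0,1)}\,G_0,
$$
$$
\alpha_0=\int_1^\infty\frac{G_0}{x^{3}}dx,\qquad\alpha_1=\frac1{\alpha_0}\int_1^\infty\frac{G\log x}{x^{3}}dx,\qquad\alpha_2=\frac1{\alpha_0}\int_1^\infty\frac{G^2}{x^{3}}dx.
$$

Let $N=(1-\eta)\alpha_0n\varepsilon/K^2$. Let $\tau$ be the first $l\le n$ with $\sum_{k<i\le l}G_0(y_i)\ge N$, and $\tau=\infty$ if there is none. Stopping in this way fixes the variance of the test statistic even when the jump intensity is random. On $\{\tau\le n\}$, define
$$
\hat w=\frac{NK^2}{\alpha_0(\tau-k)},\qquad
\hat s=\frac1{\alpha_1N}\sum_{k<i\le\tau}\{G(y_i)-\Gamma_G(1)\},\qquad
\mathrm{se}=\frac1{\alpha_1}\sqrt{\frac{\alpha_2}N}.
$$
We reject $H_0$ if either of the following holds:
$$
\frac1n\sum_{i=1}^n\cos(\Delta_i^nY/\sqrt\Delta)>e^{-\sigma_*^2/4}, \tag{2.2}
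$$
$$
\tau\le n\quad\text{and}\quad\hat s<(1-\eta)(1+R)\hat w-z_{1-\theta}\,\mathrm{se}. \tag{2.3}
$$
Rule (2.2) deals with alternatives whose increments are too small to be compatible with $H_0$.

## 3. Main results

### 3.1. Model assumptions

Fix $m\ge1$, $r\in(0,2)$, $\gamma\in(0,1]$, $L\ge2$, $R>0$ and $\theta\in(0,1)$. Let $Y$ be an Itô semimartingale on $[0,1]$ with respect to a filtration $(\mathcal F_t)$. Its differential characteristics, for the truncation $xI(|x|\le1)$, are $(b_t,\sigma_t^2,F_t)$. All coefficients are predictable.

**Assumption 1.** We have $F_t(dx)=(1+|x|^\gamma f_t(x))F^0_t(dx)+F_t''(dx)$. Here $F^0_t$ is given by (1.1) with nonrandom $s_l\in(0,2)$ and $a^\pm_{l,t}\ge0$, and $|f_t|\le L$. The signed measure $F''_t$ satisfies $\int(|x|^r\wedge1)|F_t''|(dx)\le L$.

**Assumption 2.** $|b_t|\le L$ and $1/L\le\sigma_t^2+a_t\le L$.

**Assumption 3.** If $V$ is $\sigma$ or one of the processes $(a_l^\pm)^{1/2}$, then $E(|V_t-V_u|^2\mid\mathcal F_u)\le L(t-u)$ for $u\le t$.

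Each process of JKL's model with residual index $\beta'<2$ satisfies these assumptions for $m=1$, any $r\ge\beta'$, and some $\gamma$ and $L$. We do not require the jumps to be independent of the continuous part. Volatility and jump scales may be stochastic, with leverage.

The factor $s_l$ in (1.1) keeps the variance of the small jumps bounded as $\beta_l\to2$. The Lévy density of the stable law with characteristic function $e^{-|u|^\beta}$ contains a factor of the same order.

From now on, $H_0$ and $H_1(\varepsilon)$ denote the classes of models satisfying (1.2) and Assumptions 1–3. The minimax power is
$$
\pi_n(\varepsilon)=\sup\Big\{\inf_{H_1(\varepsilon)}E\varphi\ :\ \sup_{H_0}E\varphi\le\theta\Big\},
$$
where $\varphi$ ranges over randomized tests based on the data. It is nondecreasing in $\varepsilon\in(0,2)$ and at least $\theta$.

### 3.2. The critical exponent

**Theorem 1.** *Suppose that Assumptions 1–3 hold, and let*
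$$
\kappa=\min\Big\{\frac1{4m-1},\ \frac{2-r}{4m},\ \frac\gamma{4m-2}\Big\}.
$$

1. *Let $0<\kappa'<\kappa$ and $\varepsilon=n^{-\kappa'}$. For sufficiently small $\delta$, both error probabilities of the test (2.1) tend to 0, uniformly over $H_0$ and $H_1(\varepsilon)$. In particular, $\pi_n(n^{-\kappa'})\to1$.*
2. *If $\varepsilon_n=o((n\log n)^{-\kappa})$, then $\pi_n(\varepsilon_n)\to\theta$. This remains true when both hypotheses are restricted to symmetric Lévy processes.*

**Remark 1.** The three terms in $\kappa$ have different causes. The first is sampling error in the tails, and is present even for exact sums of stable processes. The second and third arise when $F''$ or $f$, respectively, can absorb the difference between the hypotheses. For $m=1$, the exponent is $1/3$ precisely when $r\le2/3$ and $\gamma\ge2/3$. For sums of $m$ tempered stable processes, we may take $\gamma=1$ and $r$ arbitrarily small. The exponents are then $1/3,1/7,1/11,\dots$.

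### 3.3. Asymptotic power

**Theorem 2.** *Suppose that Assumptions 1–3 hold with $m=1$, $r<2/3$ and $\gamma>2/3$. If $n\varepsilon_n^3/\log n\to A\in[0,\infty]$, then*
$$
\pi_n(\varepsilon_n)\longrightarrow\Phi\Big(\frac R4\sqrt{3A}-z_{1-\theta}\Big). \tag{3.1}
$$
*For $0<A<\infty$, the test (2.2)–(2.3) with $\varepsilon=\varepsilon_n$ has asymptotic level $\theta$ uniformly over $H_0$. Its limiting minimal power approaches (3.1) as $\eta\downarrow0$.*

**Remark 2.** The upper bound on the power comes from two simple hypotheses: a symmetric stable process, and the sum of a Brownian motion and an independent symmetric stable process. Thus stochastic volatility, leverage, drift, asymmetry and tempering have no effect on the limiting minimax power. The limit does not depend on $L$.

## 4. A comparison with other approaches

Let $U(j\Delta)$ count the nonoverlapping $j$-step increments of absolute value at most $\alpha(j\Delta)^\varpi$. JKL reject for large values of $V_n=U(\Delta)/U(2\Delta)$. They also use a variant $\tilde V_n$ whose denominator is averaged over the two possible starting points.

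**Proposition 1.** *Fix $\alpha>0$ and $\varpi\in(1/2,3/2)$. Suppose that the test $\{V_n>C_n\}$, with $C_n$ nonrandom, has level $\theta$ over $H_0$. If $\varepsilon_n\log n\to0$, then its minimal power over $H_1(\varepsilon_n)$ tends to 0. The same holds for $\tilde V_n$.*

For $\varpi\ge3/2$ and fixed $\alpha$, the counts have bounded means along the models used in the proof. The statistic of Kong, Liu and Jing (2015) diverges under the alternative at the rate $\gamma_n(nu_n^2)^{(2-\beta)/2}$, where their tuning parameters satisfy $\gamma_n,u_n\to0$; see their Remark 3.1. This rate is informative only if $(2-\beta)\log n\to\infty$. Under the conditions of Theorem 2, these logarithmic gaps can be reduced to $(\log n/n)^{1/3}$, and no further.

Reiß (2013) obtained separation rates for tests on the volatility of a Lévy process under a fixed bound on the activity. Todorov (2015), Bull (2016) and Mies (2020) estimated fixed activity indices. Near $\beta=2$, Nagaev and Shkol'nik (1988) approximated the symmetric stable density by a normal density plus a power tail. They showed that the Fisher information for $\beta=2-\varepsilon$ is asymptotic to $1/(4\varepsilon\log(1/\varepsilon))$; see also Matsui (2005). Their result describes the first-order departure from normality. In our problem that departure cancels, and the expansion is needed at order $\varepsilon^{2m}$.

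Several of our tools are borrowed.

- Removing bias by combining time scales follows Bull (2016).
- Smooth thresholds at scale $\sqrt{\Delta\log n}$, with accurately computed centering, appear in Mies (2020). The statistic $\hat s$ is a relative of Hill's (1975) estimator.
- The estimator $\hat v_j$ follows Jacod and Todorov (2014). Stopping at a fixed amount of information follows Lai and Siegmund (1983).
- Moment matching and squared polynomials are standard for finite mixtures; see Lindsay (1989) and Heinrich and Kahn (2018).
- Making two characteristic exponents agree on a long interval is the lower bound method of Jacod and Reiss (2014).

## 5. Discussion

Outside the setting of Theorem 2, we have determined the exponent of the critical gap but not its logarithmic factor. Both tests use $R$, $L$ and the target gap $\varepsilon$, and we do not treat microstructure noise. Since adding independent noise cannot increase information, the impossibility statements remain valid under noise whose law is the same for both hypotheses.

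Several remainders in Theorem 2 vanish only logarithmically. We therefore make no claim about the accuracy of (3.1) at a given sample size.

## Appendix

We argue along arbitrary sequences of models satisfying Assumptions 1–3, so all conclusions are uniform. Constants $c,C>0$ may depend on the fixed parameters, and on finitely many of the norms $\|g\|_j=\max_{l\le j}\sup|g^{(l)}|$ of a test function. We write $E_i=E(\cdot\mid\mathcal F_{t_i})$ and take $n$ large. Auxiliary notation is local to each subsection.

### A.1. Proof of Theorem 1(1)

Since $\kappa'<\kappa$, we can choose $\delta$ so small that
$$
\zeta_n:=\big(h^{2-r}/\varepsilon+h^\gamma+h/\sqrt\varepsilon\big)\log^2n=o(\varepsilon^{2m-1}).
$$
Let $\varkappa(s)=s\int_0^\infty g_0(x)x^{-3+s}dx$, which lies in $[1,C]$. Let $\mu_t$ be the measure with mass $\sigma_t^2$ at 0 and masses $\varkappa(s_l)a_{l,t}h^{s_l}$ at the points $2^{s_l}-1$. Put $\mu=\Delta\sum_{i=0}^{n-J}\mu_{t_i}$ and $M_q=\int x^q\mu(dx)$.

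**Proposition 2.** *We have $\widehat M_0-M_0=o_P(1)$, and $|\widehat M_q-M_q|\le o_P(\varepsilon^{2m-1})(M_1+\varepsilon)$ for $1\le q\le2m$.*

We first deduce the theorem. Let $\bar z=\max_lz_l$. Then $Q_{z,0}=1$ and $|Q_{z,q}|\le C\varepsilon^{2-2m}\bar z^{-2}$. For $x\ge2\bar z$, we have $Q_z(x)\ge(x/\bar z-1)^2\ge x/(2\bar z)$. Thus $x\le2\bar z(1+Q_z(x))$ for all $x\ge0$. Since $M_0\le C$ and $\bar z\ge c\varepsilon$, this gives
$$M_1+\varepsilon\le C\bar z\Big(1+\int Q_z\,d\mu\Big).$$
By Proposition 2, uniformly in $z$,
$$
\Big|\sum_qQ_{z,q}\widehat M_q-\int Q_z\,d\mu\Big|\le o_P(1)\Big(1+\int Q_z\,d\mu\Big).
$$
Under $H_0$, we have $\int Q_zd\mu\ge\mu\{0\}\ge\sigma_*^2(1-J/n)$ for every $z$. Under $H_1(\varepsilon)$, the integral vanishes for $z_l=2^{s_l}-1$. This proves Theorem 1(1).

To prove Proposition 2, we compare $Y$ locally with a Lévy process. Fix $t_i$ and an $\mathcal F_{t_i}$-measurable scale $\omega\in[n^{-1/2},n^{-1/4}]$. Put $\lambda=\Delta/\omega^2$ and $X_u=(Y_{t_i+u\Delta}-Y_{t_i})/\omega$. With the coefficients evaluated at $t_i$, let
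$$
v=\sigma^2+\sum_la_l\omega^{s_l},\qquad w=\sum_ls_la_l\omega^{s_l},\qquad\mathcal B=\sum_{l,\pm}s_la_l^\pm\omega^{s_l}B^\pm_{s_l},
$$
$$
B_s^\pm g(y)=\int_0^{1/\omega}\Big[g(y\pm x)-g(y)\mp xg'(y)-\frac{x^2}2g''(y)I(x\le1)\Big]x^{-3+s}dx.
$$
If $Y$ had the constant characteristics $(0,\sigma_{t_i}^2,F^0_{t_i})$, then $X$ would have generator $\mathcal A=\lambda(v\partial^2/2+\mathcal B)$. Let $P_u$ be the semigroup of $\mathcal A$, and $H_u$ that of $\lambda v\partial^2/2$. Splitting the integral at $x=1$ gives
$$
\omega^s\|B_s^\pm g\|_j\le C(\omega^s+\omega)\log n\,\|g\|_{j+3},\qquad
\|B_s^\pm g\|_j\le C\|g\|_{j+3}\ \text{ if }s\le\tfrac34. \tag{A.1}
$$
All these operators commute. Hence the $j$th derivative of $t\mapsto P_tH_{u-t}g(0)$ is $\lambda^jP_tH_{u-t}\mathcal B^jg(0)$, and
$$
\begin{aligned}
|P_ug(0)-H_ug(0)|&\le u\lambda\|\mathcal Bg\|_0,\\
|P_1g(0)-H_1g(0)-\lambda H_1\mathcal Bg(0)|&\le\lambda^2\|\mathcal B^2g\|_0.
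\end{aligned} \tag{A.2}
$$

**Lemma 1.** *Define $D$ and $\varrho$ in either of the following ways.*

*(a) In general, $D=\omega\log n$ and $\varrho=(\omega^{2-r}+w\omega^\gamma+\omega\sqrt w)\log n$.*

*(b) If $m=1$, $s\le3/4$ and $\gamma\le3/4$, then $D=\omega$ and $\varrho=\omega^{2-r}+s\omega^\gamma$.*

*For $g\in C_b^\infty$ and bounded $u$,*
$$|E_ig(X_u)-P_ug(0)|\le C\lambda(D+\varrho), \tag{A.3}$$
$$|E_ig(X_u)-P_ug(0)|\le C\lambda\Big[\varrho+D\big\{P_u(g'^2+g''^2)(0)+\lambda(D+\varrho)\big\}^{1/2}\Big]. \tag{A.4}$$

*Proof.* Let $\mathcal A_t$ be the generator formed from the true characteristics at time $t\in[t_i,t_i+u\Delta]$. We claim that
$$\mathcal A_t-\mathcal A=\lambda(d_1\partial+d_2\partial^2+\mathcal E_t),$$
where $E_i(d_1^2+d_2^2)\le CD^2$, and $\|\mathcal E_tg\|_0\le\varrho_t\|g\|_3$ with $E_i\varrho_t\le C\varrho$. There are four contributions.

*The drift.* It contributes $\omega b_t$ to $d_1$.

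*The measure $F''_t$.* If $r>1$, the integrand in the generator is at most $C\omega^{-r}(|x|^r\wedge1)\|g\|_2$. This contributes $C\omega^{2-r}$ to $\varrho_t$. If $r\le1$, the same bound holds after the compensating term is moved into $d_1$, where it contributes $O(\omega)$.

*The variation of $\sigma^2$ and $a_l^\pm$.* The change in $v/2$ is $d_2$, and $E_id_2^2\le C\Delta\le C\omega^2$. Assumption 3 gives
$$E_i|a^\pm_{l,t}-a^\pm_{l,t_i}|\le C\big(\sqrt{a_{l,t_i}\Delta}+\Delta\big).$$
By (A.1), the change in $\mathcal B$ contributes at most $C(\omega\sqrt w+\omega^2)\log n$ to $E_i\varrho_t$ in case (a). It contributes at most $Cs\sqrt\Delta\le Cs\omega^\gamma$ in case (b).

*The function $f_t$.* In case (b), its contribution to $\varrho_t$ is at most
$$Cs\omega^\gamma\int_0^\infty(x^2\wedge x)x^{-3+\gamma}dx\le Cs\omega^\gamma.$$
In case (a), let $w_t$ be the value of $w$ at time $t$, so that $E_iw_t\le2w+C\Delta$. Split off the compensating term of the jumps larger than $\omega$. What remains contributes at most
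$$
C\sum_ls_la_{l,t}\omega^{s_l+\gamma}\int_0^{1/\omega}(x^2\wedge1)x^{-3+s_l+\gamma}dx\le C(w_t\omega^\gamma+\omega^2)\log n.
$$
The compensating term is $g'$ times a coefficient bounded by $C(w_t\omega^\gamma+\omega)\log n$. We divide it accordingly between $\mathcal E_t$ and $d_1$. This proves the claim.

For $u'\le u$, Itô's formula gives
$$
E_iP_{u-u'}g(X_{u'})-P_ug(0)=\int_0^{u'}E_i\big[(\mathcal A_{t_i+x\Delta}-\mathcal A)P_{u-x}g(X_x)\big]dx.
$$
The right side is $O(\lambda(D+\varrho))$ for every $u'$. Taking $u'=u$ proves (A.3).

For (A.4), apply the Cauchy–Schwarz inequality to the terms containing $d_1$ and $d_2$. By Jensen's inequality, $(P_{u-x}g')^2+(P_{u-x}g'')^2\le P_{u-x}(g'^2+g''^2)$. Now use the bound just obtained, with $u'=x$ and with $g'^2+g''^2$ in place of $g$. ∎

*Proof of Proposition 2.* Use case (a) with $\omega=h$, so that $\lambda=n^{-2\delta}$ and $h^2\lambda=\Delta$. Let $w_i$ be the value of $w$ at $t_i$. Then $\Delta\sum_iw_i\le CM_1$. Let $\xi_i$ be the inner sum in the definition of $\widehat M_q$.

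A change of variables shows that $\mathcal Ag_q(0)=\lambda\int x^q\mu_{t_i}(dx)$. Moreover, $g_q(0)=0$ and $\sum_jc_jj^p=I(p=1)$ for $1\le p\le J$. Taylor's formula for $u\mapsto P_ug_q(0)$, together with (A.1), gives
$$
\sum_jc_jP_jg_q(0)=\lambda\int x^q\mu_{t_i}(dx)+O\big((\lambda\log n)^{J+1}\big).
$$
These remainders contribute $O(1/n)=o(\varepsilon^{2m})$ to $\widehat M_q$.

Let $q\ge1$. If $g$ vanishes on $[-1,1]$, then (A.1) and (A.2) yield
$$|P_jg(0)|\le Ce^{-c/\lambda}+C\lambda(w_i+h)\log n\le C\lambda(w_i+\varepsilon)\log n.$$
Also $D+\varrho\le C(w_i+\varepsilon)\log n$. Applying (A.4) to $g_q$ and (A.3) to $g_q^2$, we obtain
$$
\Big|E_i\xi_i-\sum_jc_jP_jg_q(0)\Big|\le C\lambda\zeta_n(w_i+\varepsilon),\qquad E_i\xi_i^2\le C\lambda(w_i+\varepsilon)\log n.
$$
The first bound contributes at most $C\zeta_n(M_1+\varepsilon)$ to $\widehat M_q-M_q$.

Split $h^2\sum_i(\xi_i-E_i\xi_i)$ according to $i$ modulo $J$. This gives $J$ martingales $S$, each with $\langle S\rangle\le Ch^2(M_1+\varepsilon)\log n$. The inequality of Dubins and Savage (1965) states that a square integrable martingale starting at 0 satisfies $P(|S|\ge x+y\langle S\rangle)\le2/(1+xy)$ for $x,y>0$. Take $x=\Lambda h\sqrt{\varepsilon\log n}$ and $y=\Lambda^2/x$ with $\Lambda$ large. It follows that $|S|\le O_P(\zeta_n)(M_1+\varepsilon)$.

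For $q=0$, the total bias is $o(1)$ by (A.3), and the martingales have variance $O(nh^4)=o(1)$. ∎

### A.2. Proof of Theorem 1(2)

**Two Lévy processes.** For a reference scale $x_0>0$ and $0\le s\le1/8$, put
$$
\nu_s(x)=\frac s{2|x|^3}\Big(\frac{|x|}{x_0}\Big)^s,\qquad
\psi_s(u)=\frac{c(s)u^2}{2(x_0|u|)^s},\qquad
c(s)=\frac{2\Gamma(1+s)\cos(\pi s/2)}{(1-s)(2-s)}.
$$
Then $\psi_0(u)=u^2/2$, and $\psi_s(u)=\int(1-\cos ux)\nu_s(x)dx$ for $s>0$.

For $B>1$, consider the divided difference on the $2m+1$ nodes
$$0,\ \varepsilon,\ B\varepsilon,\ 2B\varepsilon,\ \dots,\ (2m-1)B\varepsilon.$$
Its weights alternate in sign and sum to zero. Normalize the positive and negative parts to probability measures $\Pi_0$ and $\Pi_1$. Then $\Pi_0$ has an atom at 0 and $m$ other atoms, while $\Pi_1$ has $m$ atoms in $[\varepsilon,C\varepsilon]$. By the mean value theorem for divided differences, every smooth $F$ satisfies
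$$
\int F\,d(\Pi_0-\Pi_1)=C_B\,\varepsilon^{2m}F^{(2m)}(s')\quad\text{for some }s'\in[0,C\varepsilon], \tag{A.5}
$$
where $C_B>0$ depends only on $B$ and $m$.

As $B\to\infty$, the unnormalized weights at 0 and $\varepsilon$ have order $\varepsilon^{-2m}B^{1-2m}$, and the others have order $\varepsilon^{-2m}B^{-2m}$. We may therefore fix $B$ so that $\Pi_0\{0\}>R/(1+R)$. When $m=1$, we have $\Pi_0\{0\}=1-1/B$ and $C_B=(B-1)/2$, so any $B>1+R$ is allowed.

For $j=0,1$, let $\Psi_j=\int\psi_s\Pi_j(ds)$ and $\bar\nu_j=\int\nu_s\Pi_j(ds)$. Let $Y^{(j)}$ be the Lévy process for which $Y^{(j)}_\Delta/\sqrt\Delta$ has characteristic function $e^{-\Psi_j}$, and let $p_j$ be the density of this variable. The process has
$$b=f=0,\qquad\sigma^2=\Pi_j\{0\},\qquad a_l=\Pi_j\{s_l\}(x_0\sqrt\Delta)^{-s_l}.$$
Its measure $F''$ consists of the jumps larger than 1.

Below we always have $\varepsilon\log n\to0$ and $|\log x_0|\le\log n$. Then $a_l\to\Pi_j\{s_l\}$, and $F''$ has mass $O(\varepsilon)$. Hence $Y^{(0)}\in H_0$ and $Y^{(1)}\in H_1(\varepsilon)$ for large $n$.

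**Lemma 2.** *Let $0<\alpha\le3$. Suppose that $\rho$ is continuous, and that $|\rho^{(j)}(u)|\le M|u|^{\alpha-j}$ for $u\ne0$ and $0\le j\le5$. Away from 0, the distributional inverse Fourier transform of $\rho$ is a function bounded by $CM|x|^{-1-\alpha}$.*

*Proof.* Use a smooth dyadic partition of unity. By integration by parts, the piece supported on $|u|\asymp2^l$ has inverse transform at most $CM2^{l(1+\alpha)}\min\{1,(2^l|x|)^{-5}\}$. Sum over $l\in\mathbb Z$. ∎

**Proposition 3.** *Let $\log(1/\varepsilon)\asymp\log n$, $K^2=2\log(1/\varepsilon)$ and $x_0=e^{1/2}K$. Let $\mathcal L_n$ be the log likelihood ratio of $p_0^{\otimes n}$ to $p_1^{\otimes n}$. Under $p_1^{\otimes n}$, the following hold.*

1. *If $n\varepsilon^{4m-1}/\log n\to0$, then $\mathcal L_n\to0$ in probability.*
2. *If $m=1$ and $n\varepsilon^3/\log n\to A\in(0,\infty)$, then $\mathcal L_n\Rightarrow N(-\varsigma^2/2,\varsigma^2)$, where $\varsigma=(B-1)\sqrt{3A}/4$.*

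*Proof.* Consider the pair $(\Psi,\tilde\Psi)=(\psi_0,\Psi_1)$ with $M=\varepsilon\log K$, and the pair $(\Psi,\tilde\Psi)=(\Psi_1,\Psi_0)$ with $M=(\varepsilon\log K)^{2m}$. In both cases, differentiation in $s$ and (A.5) show that $\mathcal D=\tilde\Psi-\Psi$ satisfies
$$
|\mathcal D^{(j)}(u)|\le CM|u|^{2-j}\big(|u|^{1/4}+|u|^{-1/4}\big),\qquad j\le5.
$$
Any mixture $\bar\Psi$ of the $\psi_s$ with $s\le C\varepsilon$ satisfies $|\bar\Psi^{(j)}|\le C|u|^{-j}\bar\Psi$. It is at most $C|u|^{7/4}$ for $|u|\le1$, and at least $c|u|^{7/4}$ for $|u|\ge1$. Fourier inversion therefore gives
$$
\sup|p_1-\phi|\le C\varepsilon\log K,\qquad\sup|p_0-p_1|\le C(\varepsilon\log K)^{2m}. \tag{A.6}
$$

The same bounds give $|(1-e^{-\bar\Psi})^{(j)}|\le C|u|^{-j}(|u|^{7/4}\wedge1)$. Hence
$$
\rho=e^{-\tilde\Psi}-e^{-\Psi}+\mathcal D=\mathcal D\int_0^1\big(1-e^{-\Psi-t\mathcal D}\big)dt
$$
satisfies $|\rho^{(j)}|\le CM|u|^{3-j}$. Away from 0, the inverse transform of $-\psi_s$ is $\nu_s$. Lemma 2 yields
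$$
\begin{aligned}
p_1&=\phi+\bar\nu_1+O(\varepsilon\log K\,|x|^{-4}),\\
p_0-p_1&=\bar\nu_0-\bar\nu_1+O\big((\varepsilon\log K)^{2m}|x|^{-4}\big).
\end{aligned}
$$
In particular, both densities are $O(|x|^{-5/2})$ on $\{|x|>n\}$, so this set has probability $O(n^{-3/2})$.

Put $t=\log(|x|/x_0)$ and $\bar\varepsilon=\int s\,\Pi_1(ds)\asymp\varepsilon$. We have $\partial_s^{2m}\nu_s=\frac12|x|^{-3}e^{st}t^{2m-1}(2m+st)$. Thus, uniformly on $K/2\le|x|\le n$,
$$
\begin{aligned}
p_1&=\phi+\frac{\bar\varepsilon}{2|x|^3}(1+o(1)),\\
p_0-p_1&=\frac{mC_B\varepsilon^{2m}}{|x|^3}\big\{t^{2m-1}(1+o(1))+o(1)\big\}.
\end{aligned} \tag{A.7}
$$

We now evaluate $\chi_n^2=\int_{|x|\le n}(p_0-p_1)^2/p_1$. Fix $\delta\in(0,1/2)$ and consider three regions.

- On $|x|\le(1-\delta)K$, (A.6) gives $p_1\ge c\varepsilon^{(1-\delta)^2}$. The contribution is $o(\varepsilon^{4m-1}/K^2)$.
- On $(1-\delta)K<|x|<(1+\delta)K$, (A.7) bounds the contribution by $C\delta\varepsilon^{4m-1}/K^2$.
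- On $(1+\delta)K\le|x|\le n$, we have $\phi(x)=o(\varepsilon|x|^{-3})$, so $\phi$ can be dropped from (A.7).

Thus $\chi_n^2=O(\varepsilon^{4m-1}/K^2)$. For $m=1$, letting $\delta\downarrow0$ gives
$$
\chi_n^2\sim\frac{(B-1)^2\varepsilon^3}{K^2}\int_1^\infty\big(\log y-\tfrac12\big)^2y^{-3}dy=\frac{(B-1)^2\varepsilon^3}{8K^2}.
$$
Hence $n\chi_n^2\to0$ in case (1). In case (2), $K^2\sim\frac23\log n$ and $n\chi_n^2\to\varsigma^2$.

Finally, let $\xi=(p_0/p_1-1)I(|x|\le n)$. By (A.6) and (A.7), $\sup|\xi|\to0$. Also $nE\xi=O(n^{-1/2})$ and $E\xi^2=\chi_n^2$. With probability tending to one, $\mathcal L_n=\sum\xi_i-(\frac12+o(1))\sum\xi_i^2$. Chebyshev's inequality and the Lindeberg theorem finish the proof. ∎

**The case $\kappa=1/(4m-1)$.** Apply Proposition 3(1) with $\varepsilon=n^{-\kappa}$. The total variation distance between the two laws of the data tends to 0. Since $\varepsilon_n\le\varepsilon$ eventually, $\pi_n(\varepsilon_n)\to\theta$.

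**The other two cases.** Take $\varepsilon=\varepsilon_n$, $U^2=6\log n$ and $x_0=1/U$. Then $\Psi_0(u)-\Psi_1(u)=U^2\mathcal D_1(u/U)$, where $\mathcal D_1$ is the same difference for $x_0=1$. Let $\chi$ be an even smooth cutoff, equal to 1 on $[-1,1]$ and supported in $[-2,2]$.

Fix $0<\delta<\min(\gamma,2-r)$. By (A.5), $|(\chi\mathcal D_1)^{(j)}(u)|\le C\varepsilon^{2m}|u|^{2-\delta-j}$. Let $\ell$ be the inverse Fourier transform of $-U^2(\chi\mathcal D_1)(u/U)$. Lemma 2 and the compact support of $\chi$ give
$$
|\ell(x)|\le C\varepsilon^{2m}U^3(1+U|x|)^{-3+\delta}. \tag{A.8}
$$
Since $\int\ell=0$, we have $\int(1-\cos ux)\ell(x)dx=\Psi_0(u)-\Psi_1(u)$ for $|u|\le U$.

Add the positive part $\ell^+$ to $\bar\nu_1$, and the negative part $\ell^-$ to $\bar\nu_0$. The new exponents agree on $[-U,U]$. Outside this interval, they are at least $U|u|/3$ and have derivatives $O(|u|)$. Hence the difference of the two characteristic functions and its derivative have squared $L^2$ norms at most $CUe^{-2U^2/3}=CUn^{-4}$.

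By the Cauchy–Schwarz inequality with weight $1+x^2$ and Plancherel's identity, the two increment densities are at $L^1$ distance $o(1/n)$. The laws of the data are therefore at total variation distance $o(1)$.

It remains to check Assumption 1. In the original units, the added Lévy measure is $n$ times the image of $\ell^\pm(x)dx$ under $x\mapsto x/\sqrt n$.

If $\kappa=(2-r)/(4m)$, assign it to $F''$. By (A.8), its $r$th absolute moment is at most $C\varepsilon^{2m}(nU^2)^{1-r/2}$, which tends to 0.

If $\kappa=\gamma/(4m-2)$, use the bound $\bar\nu_j(x)\ge c\varepsilon|x|^{-3}\min(1,U|x|)$. With (A.8), it gives
$$
\frac{|\ell(x)|}{\bar\nu_j(x)}\le C\varepsilon^{2m-1}(U|x|)^\gamma=C\varepsilon^{2m-1}(U\sqrt n)^\gamma\,\Big|\frac{x}{\sqrt n}\Big|^\gamma.
$$
The part on $|x|\le\sqrt n$ is thus represented by a function $f$ with $\sup|f|\to0$. The remaining part has mass at most $C\varepsilon^{2m}(U\sqrt n)^\delta\to0$ in the original units, and we assign it to $F''$. This completes the proof of Theorem 1. ∎

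### A.3. Proof of Theorem 2

By monotonicity, we may assume $0<A<\infty$. Proposition 3(2), Le Cam's third lemma and the Neyman–Pearson lemma give
$$\limsup\pi_n(\varepsilon_n)\le\Phi\big((B-1)\sqrt{3A}/4-z_{1-\theta}\big).$$
Letting $B\downarrow1+R$ proves the upper bound in (3.1).

We now analyze the test of Section 2.3. Lowering $\gamma$ enlarges the model, so assume $2/3<\gamma\le3/4$. Put $h=K\sqrt\Delta$ and $\bar s=s+\varepsilon$. Then
$$
h\asymp\varepsilon^{3/2},\qquad h^{2-r}=o(\varepsilon^2),\qquad h^\gamma=o(\varepsilon),\qquad N\asymp\frac{n\varepsilon}{K^2}\asymp\frac{n^{2/3}}{K^{4/3}}. \tag{A.9}
$$

If $s>3/4$, we regard the entire jump measure as $F''$, with $r=1.3$ and a larger bound on its $r$th moment. We then apply Lemma 1(b) with $a\equiv0$ and $s=3/4$. In this case we use only Steps 1–3 below. In place of $h^{2-r}=o(\varepsilon^2)$, those steps need only $h^{2-r}=o(\varepsilon)$, which still holds.

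**Step 1: the rule (2.2).** Put $v_t=\sigma_t^2+a_t\Delta^{s/2}$ and $b_n=sh^s\log K+\varepsilon$. Then $b_n\to0$ and $b_n\le\bar s\log K$. By (A.2) and (A.3) with $\omega=\sqrt\Delta$,
$$
E_{i-1}\cos(\Delta_i^nY/\sqrt\Delta)=e^{-v_{t_{i-1}}/2}+O(b_n). \tag{A.10}
$$
The average in (2.2) differs from the average of these conditional means by $O_P(n^{-1/2})$.

Under $H_0$, we have $v_t\ge\sigma_*^2$, so (2.2) has probability tending to 0. Under $H_1(\varepsilon)$, it has probability tending to 1 if $s>3/4$ or $L\Delta^{s/2}\le\sigma_*^2/4$. For the remaining alternatives, $v_t\ge v_*$ and $s=O(1/\log n)$. We may therefore assume from now on that $v_*\le v_t\le L$.

**Step 2: the local standardization.** For $i$ in block $j+1$, put
$$
\omega_i=h\sqrt{\hat v_j},\qquad
1+e_i=\frac{\sigma^2_{t_{i-1}}+a_{t_{i-1}}\omega_i^s}{\hat v_j},\qquad
w_i=\frac{sa_{t_{i-1}}\omega_i^s}{\hat v_j}.
$$
Then $|e_i|\le C$ and $w_i\le Csh^s$. All sums over $i$ below start at $k+1$.

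**Lemma 3.** *We have $P(|e_i|>\eta/2)\le Cn^{-2/3}$. For either choice $x_i=1$ or $x_i=w_i/s$, uniformly in $l\le n$,*
$$
\Big|\sum_{i\le l}x_ie_i\Big|+\sum_{i\le l}x_ie_i^2\le Cb_n\sum_{i\le l}x_i+O_P(n^{2/3}).
$$

*Proof.* Let $T$ be the starting time of block $j$. Let $\xi_j$ be the average over this block of the cosines minus their conditional means. Then $E(\xi_j\mid\mathcal F_T)=0$ and $E\xi_j^2\le1/k$.

Put $d(t)=|\sigma_t^2-\sigma_T^2|+|a_t-a_T|$. For $i$ in block $j+1$, let $d_i$ be $d(t_{i-1})$ plus the average of $d$ over the left endpoints in block $j$. Then $d_i\le C$ and $Ed_i^2\le Cn^{-2/3}$.

By (A.10) and Taylor's formula,
$$\hat v_j=v_T-2e^{v_T/2}\xi_j+O(\xi_j^2+d_i+b_n).$$
Since $|\omega_i^s-\Delta^{s/2}|\le Cb_n$, it follows that
$$
e_i=2v_T^{-1}e^{v_T/2}\xi_j+O(\xi_j^2+d_i+b_n).
$$
Azuma's inequality for $\xi_j$ and Chebyshev's inequality for $d_i$ prove the first assertion.

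For $x_i=w_i/s$, put $x_j^*=a_Th^sv_T^{s/2-1}$. Then $|x_i-x_j^*|\le Cx_i|\hat v_j-v_T|+Cd_i$. Hence, for both choices of $x_i$,
$$
x_ie_i=c_j^*\xi_j+O(x_ib_n+\xi_j^2+d_i),\qquad x_ie_i^2\le C(x_ib_n+\xi_j^2+d_i),
$$
where $c_j^*$ is bounded and $\mathcal F_T$-measurable. Doob's inequality over the blocks shows that the partial sums over $i$ of $c_j^*\xi_j$ are uniformly $O_P(\sqrt n+k)$. Finally, $\sum_iE(\xi_j^2+d_i)\le Cn^{2/3}$. ∎

Let $p_i=\exp\{-K^2/(2(1+e_i))\}$. By the choice of $K$, there is $\delta>0$ such that $p_i\le n^{-\delta}$ always, and $p_i\le n^{-1/3-\delta}$ when $|e_i|\le\eta/2$. For small enough $\delta$, Lemma 3 gives $Ep_i\le Cn^{-1/3-\delta}$.

Let $g$ be even and vanish on $[-1,1]$. Then $|\Gamma_g(1+e_i)|\le Cp_i$. Apply (A.2) and Lemma 1(b) at time $t_{i-1}$ with $\omega=\omega_i$. This gives
$$
\begin{aligned}
E_{i-1}g(y_i)={}&\Gamma_g(1+e_i)+K^{-2}w_iI_g(s,1+e_i)+O(K^{-4}w_i^2)\\
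&+O\Big(K^{-2}\big[h^{2-r}+sh^\gamma+h(p_i+K^{-2}\bar s)^{1/2}\big]\Big).
\end{aligned} \tag{A.11}
$$
Here we extended the integral in $H_1\mathcal Bg(0)$ from $1/\omega_i$ to infinity. The linear term vanishes by symmetry, so this costs only $O(K^{-2}h^2)$.

The heat equation reads $\partial_vg_{[v]}=(g'')_{[v]}/(2K^2)$. It implies, uniformly for $0\le s\le3/4$ and $v\ge0$,
$$
|\partial_vI_g|+|\partial_v^2I_g|+|\partial_s\partial_vI_g|\le CK^{-2},\qquad I_g(s,0)=\int_1^\infty g(x)x^{-3+s}dx. \tag{A.12}
$$

**Step 3: the tail counts.** Write $\sum'$ for the sum over $k<i\le\tau\wedge n$, and put $\Lambda=K^{-2}\sum'w_i$. By (A.9), (A.11) and (A.12), for $g=G_0$ and $g=G^2$,
$$
{\sum}'E_{i-1}g(y_i)=\{I_g(s,0)+o(1)\}\Lambda+o_P(N). \tag{A.13}
$$
We have $\sum'G_0(y_i)\le N+1$ and $G_0^2\le G_0$. By optional stopping, $\sum'\{G_0(y_i)-E_{i-1}G_0(y_i)\}$ has variance at most $N+1$. Consequently,
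$$
\Lambda=O_P(N),\qquad{\sum}'G_0(y_i)=I_{G_0}(s,0)\Lambda+o_P(N). \tag{A.14}
$$
In the case originally having $s>3/4$, we have $\Lambda=0$, so $P(\tau\le n)\to0$. Together with Step 1, this settles that case.

**Step 4: the tail slope.** We claim that
$$
{\sum}'\{E_{i-1}G(y_i)-\Gamma_G(1)\}=I_G(s,1)\Lambda+o_P(N\bar s). \tag{A.15}
$$

First consider the remainders in (A.11). The terms $K^{-4}w_i^2$ sum to $O(K^{-2}s\Lambda)$. By (A.9), the terms containing $h^{2-r}$ and $sh^\gamma$ sum to $o(N\bar s)$. Since $Ep_i^{1/2}=o(\sqrt\varepsilon)$, the last terms sum to
$$o_P(N\varepsilon)+O(K^{-3}nh\sqrt{\bar s})=o_P(N\varepsilon)+O(N\bar s/K).$$

Next, by (A.12), Taylor's formula and Lemma 3, replacing $I_G(s,1+e_i)$ by $I_G(s,1)$ costs at most
$$CK^{-2}b_n\Lambda+O_P(K^{-4}sn^{2/3})=o_P(N\bar s).$$

Finally, the first two derivatives of $\Gamma_G$ are $O(n^{-1/3-\delta})$ on $[0,1+\eta/2]$. Therefore
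$$
|\Gamma_G(1+e_i)-\Gamma_G(1)-\Gamma_G'(1)e_i|\le Cn^{-1/3-\delta}e_i^2+Cn^{-\delta}I(|e_i|>\eta/2).
$$
Lemma 3 now gives
$${\sum}'\{\Gamma_G(1+e_i)-\Gamma_G(1)\}=O_P(n^{2/3-\delta}b_n+n^{1/3-\delta})=o_P(N\bar s).$$
This proves (A.15).

By construction, $I_G(0,1)=0$. Integrating the bound on $\partial_s\partial_vI_G$ in (A.12) gives
$$
I_G(s,1)=\int_1^\infty G(x)x^{-3}(x^s-1)dx+O(sK^{-2}). \tag{A.16}
$$
As $n\to\infty$, the function $G$ converges to $G_0$ times $(1-|x|^{-\eta})/\eta$ centered under the density $G_0x^{-3}/\alpha_0$ on $(1,\infty)$. Two strictly increasing functions have positive covariance under this density. Hence $\alpha_1$ has a positive limit, and so does (A.16) if $s$ has a positive limit. If $s\to0$, then $I_G(s,1)=s\alpha_0\alpha_1(1+o(1))$.

**Step 5: the martingale.** Let
$$Z_n=(\alpha_2N)^{-1/2}{\sum}'\{G(y_i)-E_{i-1}G(y_i)\}.$$
By (A.13) and (A.14), $Z_n=O_P(1)$.

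Suppose that $s\to0$. We have $|G|\le CG_0$, and (A.11) shows that $E_{i-1}G_0(y_i)=o(1)$ uniformly. So the squared conditional means are negligible, and the predictable variation of $Z_n$ is
$$N^{-1}{\sum}'G_0(y_i)+o_P(1).$$
After time $n$, append $\lfloor\alpha_2(N-\sum'G_0(y_i))_+\rfloor$ independent random signs to the sum defining $Z_n$. This leaves $Z_n$ unchanged on $\{\tau\le n\}$. The extended martingale has increments $O(N^{-1/2})$, and its predictable variation tends to 1 in probability. By the martingale central limit theorem [Hall and Heyde (1980), Corollary 3.1], the extended $Z_n$ converges in law to $\mathcal N$.

On $\{\tau\le n\}$, (A.14)–(A.16) give
$$
\alpha_0\Lambda=N(1+o_P(1)),\qquad\hat s=s+\mathrm{se}\cdot Z_n+o_P(\bar s). \tag{A.17}
$$

**Step 6: the level.** By passing to subsequences, assume that $s$ converges.

Suppose first that its limit is positive. On $\{\tau\le n\}$, (A.14)–(A.16) show that $\hat s$ tends in probability to a positive constant. They also give $\hat w=O_P(\max_iw_i)=o_P(1)$. Thus (2.3) has probability tending to 0.

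Now let $s\to0$. Since $\omega_i\le1$, the null hypothesis implies $(1+R)w_i\le s(1+e_i)$. By Lemma 3 and (A.9),
$$
(1+R)K^2\Lambda\le s(\tau\wedge n-k)(1+o(1))+o_P(K^2N).
$$
On $\{\tau\le n\}$, it follows from (A.17) that $(1+R)\hat w\le s(1+o_P(1))$. Also $\hat w\ge(1-\eta)\varepsilon$ by definition, so $\bar s=O_P(s)$ on this event. Hence (2.3) implies
$$\mathrm{se}\,(Z_n+z_{1-\theta})<-\eta s+o_P(s).$$
The limiting rejection probability is therefore at most $\theta$.

**Step 7: the power.** For the alternatives remaining after Step 1, we have $\varepsilon\le s\to0$ and $w_i=s(1+e_i)$. Thus
$$K^2\Lambda=s(\tau\wedge n-k)(1+o(1))+o_P(K^2N).$$
On $\{\tau=\infty\}$, this and (A.14) give $\sum'G_0(y_i)\ge N/(1-\eta)-o_P(N)$, although the sum is less than $N$ there. Hence $P(\tau\le n)\to1$, and $\hat w/s\to1$ in probability.

By (A.17), rule (2.3) then rejects when
$$
Z_n+z_{1-\theta}<\{R-\eta(1+R)+o_P(1)\}\,s/\mathrm{se}.
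$$
Moreover,
$$
\frac s{\mathrm{se}}\ge\frac\varepsilon{\mathrm{se}}=\alpha_1\sqrt{\frac{3(1-\eta)\alpha_0A}{2(1+\eta)\alpha_2}}+o(1).
$$
Under the density $2x^{-3}$ on $(1,\infty)$, the variable $\log x$ has variance $1/4$. By dominated convergence, $(\alpha_0,\alpha_1,\alpha_2)\to(\frac12,\frac14,\frac14)$ as $n\to\infty$ and then $\eta\downarrow0$. So the lower bound on $s/\mathrm{se}$ tends to $\sqrt{3A}/4$, and the limiting minimal power approaches (3.1).

To obtain exact level $\theta$ for large $n$, run the test at a level $\theta'<\theta$. Letting $\theta'\uparrow\theta$ and $\eta\downarrow0$ gives the lower bound on $\pi_n(\varepsilon_n)$. ∎

### A.4. Proof of Proposition 1

Consider the symmetric Lévy process with exponent $\sigma^2u^2/2+ac(s)|u|^{2-s}/2$, where $c(s)$ is as in A.2. As the null model, take $\sigma^2=R/(1+R)$, $a=1/(1+R)$ and $s=1/\log n$. As the alternative, take $\sigma=0$, $a=1$ and $s=\varepsilon_n$.

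For $j=1,2$, the variable $Y_{j\Delta}/\sqrt{j\Delta}$ has an even density whose second derivative is uniformly bounded. Its value at 0 is
$$
d_j=\frac1{2\pi}\int\exp\Big\{-\frac{\sigma^2u^2}2-\frac{ac(s)(j\Delta)^{s/2}|u|^{2-s}}2\Big\}du\asymp1.
$$
Each count is therefore binomial with success probability $2\alpha(j\Delta)^{\varpi-1/2}d_j(1+O(\Delta^{2\varpi-1}))$. Its mean has order $n^{3/2-\varpi}$. Thus, for some $\delta>0$, both $V_n$ and $\tilde V_n$ equal
$$2^{3/2-\varpi}\,\frac{d_1}{d_2}\,\big(1+O_P(n^{-\delta})\big).$$

Under the null model, $\Delta^{s/2}=e^{-1/2}$ and $2^{s/2}-1\asymp1/\log n$, so $d_1/d_2\ge1+c/\log n$. The level constraint then forces $C_n\ge2^{3/2-\varpi}(1+c/(2\log n))$ for large $n$.

Under the alternative, $d_1/d_2=2^{\varepsilon_n/(4-2\varepsilon_n)}=1+o(1/\log n)$. Its rejection probability therefore tends to 0. ∎

## References

Aït-Sahalia, Y. and Jacod, J. (2010). Is Brownian motion necessary to model high-frequency data? *Ann. Statist.* **38** 3093–3128.

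Aït-Sahalia, Y. and Jacod, J. (2012). Identifying the successive Blumenthal–Getoor indices of a discretely observed process. *Ann. Statist.* **40** 1430–1464.

Bull, A. D. (2016). Near-optimal estimation of jump activity in semimartingales. *Ann. Statist.* **44** 58–86.

Cont, R. and Mancini, C. (2011). Nonparametric tests for pathwise properties of semimartingales. *Bernoulli* **17** 781–813.

Dubins, L. E. and Savage, L. J. (1965). A Tchebycheff-like inequality for stochastic processes. *Proc. Natl. Acad. Sci. USA* **53** 274–275.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application.* Academic Press, New York.

Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* **46** 2844–2870.

Hill, B. M. (1975). A simple general approach to inference about the tail of a distribution. *Ann. Statist.* **3** 1163–1174.

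Jacod, J. and Reiss, M. (2014). A remark on the rates of convergence for integrated volatility estimation in the presence of jumps. *Ann. Statist.* **42** 1131–1144.

Jacod, J. and Todorov, V. (2014). Efficient estimation of integrated volatility in presence of infinite variation jumps. *Ann. Statist.* **42** 1029–1069.

Jing, B.-Y., Kong, X.-B. and Liu, Z. (2012). Modeling high-frequency financial data by pure jump processes. *Ann. Statist.* **40** 759–784.

Kong, X.-B., Liu, Z. and Jing, B.-Y. (2015). Testing for pure-jump processes for high-frequency data. *Ann. Statist.* **43** 847–877.

Lai, T. L. and Siegmund, D. (1983). Fixed accuracy estimation of an autoregressive parameter. *Ann. Statist.* **11** 478–485.

Lindsay, B. G. (1989). Moment matrices: Applications in mixtures. *Ann. Statist.* **17** 722–740.

Matsui, M. (2005). Fisher information matrix of general stable distributions close to the normal distribution. arXiv:math/0502559.

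Mies, F. (2020). Rate-optimal estimation of the Blumenthal–Getoor index of a Lévy process. *Electron. J. Stat.* **14** 4165–4206.

Nagaev, A. V. and Shkol'nik, S. M. (1988). Some properties of symmetric stable distributions close to the normal distribution. *Theory Probab. Appl.* **33** 139–144.

Neumann, M. H. and Reiß, M. (2009). Nonparametric estimation for Lévy processes from low-frequency observations. *Bernoulli* **15** 223–248.

Reiß, M. (2013). Testing the characteristics of a Lévy process. *Stochastic Process. Appl.* **123** 2808–2828.

Todorov, V. (2015). Jump activity estimation for pure-jump semimartingales via self-normalized statistics. *Ann. Statist.* **43** 1831–1864.
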